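\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\bf Which pairs of players must be treated fairly?\\ Exact conditions for the Diversity Owen and Shapley values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \baselineskip 17pt

\begin{abstract}
He et al.\ (2025a) characterize the Diversity Owen value by a fairness axiom that compares every two members of a community, as van den Brink (2001) does for the Shapley value. We determine which comparisons are needed. We fix the player set, impose fairness only on the edges of a graph, and keep the other axioms. The characterization survives if and only if the graph is connected in each community.

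If fairness only requires the two payoffs to move in the same direction, then the Shapley value is characterized if and only if the graph is 2-edge-connected. This contains the theorem of Casajus and Yokote (2017) and explains its two-player exception as a bridge. The same criterion holds for the Diversity Owen value, provided that each non-singleton community has a quota below its size and that one adds equal treatment within communities in the unanimity games of the grand coalition. Without this addition, the graphs that work for all such quotas are exactly those that are 2-connected in each community.

Finally, if positive homogeneity replaces the null player axiom, then fairness forces linearity if and only if no community has a matching cut whose number of edges is at most the community's size minus its quota. Deciding this is coNP-complete.
\bigskip

\noindent {\bf Keywords}: Diversity Owen value; Shapley value; Fairness; Weak differential marginality; Connectivity

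\medskip
\noindent {\bf AMS subject classification:} 91A12, 05C40

\noindent {\bf JEL classification:} C71
\end{abstract}

\section{Introduction, definitions and notation}

B\'eal et al.\ (2025a) axiomatize the Diversity Owen value with a version of the fairness axiom of van den Brink (2001). He et al.\ (2025a) observe that their uniqueness proof, like that of Hu (2021) for the Owen value, does not always produce $|B|-1$ independent equations for a community $B$. They repair the proof, still assuming fairness for all pairs of members. This raises the question of which pairs actually have to be compared. We answer it for fairness, for its ordinal version, and for the implication from fairness to linearity. The three answers are different connectivity conditions.

A \emph{game} on a finite set $N$ is a function $v:2^N\to\R$ with $v(\emptyset)=0$. We write $v=\sum_{T\neq\emptyset}\Delta_T(v)u_T$, where $u_T$ is the unanimity game of $T$ and $\Delta_T(v)$ is the Harsanyi dividend. Player $i$ is \emph{null} in $v$ if all of $i$'s marginal contributions vanish, that is, if $\Delta_T(v)=0$ whenever $i\in T$. Players $i,j$ are \emph{symmetric} in $v$ if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$.

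Throughout, we fix $N$, a partition $\mathcal B=\{B_1,\dots,B_m\}$ of $N$ into \emph{communities}, and \emph{quotas} $d_k\in\{1,\dots,|B_k|\}$. The set of \emph{diverse coalitions} is
\[
\D=\{T\subseteq N: |T\cap B_k|\ge d_k\text{ for all }k\}.
\]
The game $v^d$ agrees with $v$ on $\D$ and vanishes elsewhere, and $v$ is \emph{diverse} if $v=v^d$. The diverse games form a vector space $V$ with basis $\{u_T:T\in\D\}$. A \emph{value} $f$ assigns a vector $f(v)\in\R^N$ to each game. The \textbf{Diversity Owen value} (B\'eal et al.\ 2025b) is the Owen (1977) value of $v^d$:
\[
DOw_i(v)=\sum_{T\in\D:\,i\in T}\frac{\Delta_T(v^d)}{m\,|T\cap B_k|}\qquad(i\in B_k).
\]
For $m=1$ and $d_1=1$ it is the Shapley (1953) value.

A \emph{comparison graph} is a simple graph $G$ on $N$ in which every edge joins two members of the same community. Its restriction to $B_k$ is $G_k$. Unlike the graphs of Myerson (1977), it places no restriction on cooperation. It only records whose payoffs are compared. We use the following axioms, of which the first four are those of He et al.\ (2025a).

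\textbf{Efficiency (E).} $\sum_{i\in N}f_i(v)=v(N)$ for all $v$.

\textbf{Fairness through Diversity (FD).} For all $v,w$, the sum $\sum_{i\in B_k}\big(f_i(v+w)-f_i(v)\big)$ does not depend on $k$.

\textbf{Independence from Non-Diverse Coalitions (INDC).} $f(v)=f(v^d)$ for all $v$.

\textbf{Null Player for Diverse Games (ND).} If $i$ is null in $v\in V$, then $f_i(v)=0$.

\textbf{Fairness along $G$ (F$_G$).} If $ij$ is an edge of $G$ and $i,j$ are symmetric in $w$, then for all $v$,
\[
f_i(v+w)-f_i(v)=f_j(v+w)-f_j(v).
\]

\textbf{Weak Fairness along $G$ (WF$_G$).} Under the same hypothesis, these two differences have the same sign: both are positive, both are zero, or both are negative.

\textbf{Unanimity (U).} $f_i(tu_N)=f_j(tu_N)$ for all $t\in\R$ and all $i,j$ in the same community.

\textbf{Positive Homogeneity (PH).} $f(tv)=tf(v)$ for all $v$ and all $t>0$.

The Diversity Owen value is linear and satisfies all of these axioms.

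A graph is \emph{2-edge-connected} if it is connected and has no bridge. It is \emph{2-connected} if, in addition, it has no cut vertex. A single vertex thus has both properties, and a single edge has neither. A \emph{matching cut} is a partition of the vertices into two nonempty sets such that the edges between them are pairwise disjoint. Its \emph{size} is the number of these edges, which may be zero.

Our main results are as follows.

\begin{theorem}\label{thm1}
The Diversity Owen value is the unique value that satisfies \textbf{E}, \textbf{FD}, \textbf{INDC}, \textbf{ND} and \textbf{F}$_G$ if and only if every $G_k$ is connected.
\end{theorem}

\begin{theorem}\label{thm2}
Suppose that $d_k<|B_k|$ whenever $|B_k|\ge2$.
\begin{enumerate}
\item[(a)] The Diversity Owen value is the unique value that satisfies \textbf{E}, \textbf{FD}, \textbf{INDC}, \textbf{ND}, \textbf{U} and \textbf{WF}$_G$ if and only if every $G_k$ is 2-edge-connected.
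\item[(b)] Statement (a) remains true without \textbf{U} if, for every $k$, either $d_k=1$ or $G_k$ is 2-connected.
\item[(c)] Without \textbf{U}, uniqueness fails if, for some $k$, $d_k=|B_k|-1$ and $G_k$ has a cut vertex.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm3}
Every value that satisfies \textbf{E}, \textbf{FD}, \textbf{INDC}, \textbf{PH} and \textbf{F}$_G$ is linear if and only if no $G_k$ has a matching cut of size at most $|B_k|-d_k$.
\end{theorem}

The closest earlier results concern complete graphs. In that case Theorem \ref{thm1} is Theorem 3 of He et al.\ (2025a), and for the Shapley value it is due to van den Brink (2001). Weak fairness for all pairs is the weak differential marginality of Casajus and Yokote (2017). They prove that, with efficiency and the null player property, it characterizes the Shapley value for more than two players. By Theorem \ref{thm2}, a single cycle through the players is enough, and their two-player exception recurs in every graph with a bridge. Casajus (2011) shows that fairness is equivalent to differential marginality, and that with more than two players it implies additivity for efficient values that vanish on the null game. Other weakenings of fairness restrict the added game instead of the pairs (see, e.g., He et al.\ 2025b).

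We leave two points open. One is whether \textbf{U} is needed when $G_k$ is 2-edge-connected, has a cut vertex, and $2\le d_k\le|B_k|-2$. The other is whether the condition in Theorem \ref{thm3} still gives additivity when \textbf{PH} is weakened to $f(\mathbf 0)=0$.

\subsection{Reduction to one community}

The map $v\mapsto v^d$ is linear, keeps $v(N)$, and preserves the symmetry of two members of a community. Under \textbf{INDC}, a value is therefore determined by its restriction to $V$, and the other axioms need only be checked on $V$. Each of \textbf{ND} and \textbf{PH} gives $f(\mathbf 0)=0$. Then \textbf{E} and \textbf{FD} together say exactly that every community receives $v(N)/m$. The remaining axioms concern one community at a time.

It thus suffices to study one community. A counterexample there extends to a value by using $DOw$ in the other communities. In Sections \ref{sec1}--\ref{sec3} we write $B,G,n,d$ for $B_k,G_k,|B_k|,d_k$. Singletons are trivial, so we assume $n\ge2$. Let $\varphi:V\to\R^B$ be the restriction of $DOw$, and put $\sigma(v)=\sum_{i\in B}\varphi_i(v)=v(N)/m$. A \emph{rule} is a map $f:V\to\R^B$ with $\sum_{i\in B}f_i(v)=\sigma(v)$ for all $v$.

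For a pair $e=ij$ in $B$, let $\tau_e$ be the transposition of $i$ and $j$. It maps $\D$ to itself. A coalition \emph{separates} $e$ if it contains exactly one of $i,j$. Let $K_e$ be the space of diverse games in which $i$ and $j$ are symmetric. It is spanned by the games
\begin{equation}\label{span}
u_T\quad(T\in\D\text{ does not separate }e),\qquad u_T+u_{\tau_eT}\quad(T\in\D\text{ separates }e).
\end{equation}
We write $\one_X\in\R^B$ for the indicator vector of $X\subseteq B$, and $\one_i$ for $\one_{\{i\}}$. For $\emptyset\ne X\subsetneq B$, put
\[
\xi_X=\frac{\one_X}{|X|}-\frac{\one_{B\setminus X}}{|B\setminus X|}.
\]

\section{On Theorem \ref{thm1}}\label{sec1}

We first note that connectedness is necessary.

\begin{counterexample}\label{ce1}
Suppose that $\emptyset\ne X\subsetneq B$ and that no edge leaves $X$. The rule $f(v)=\varphi(v)+\Delta_N(v)\xi_X$ satisfies \textbf{F}$_G$, since $\xi_X$ is constant on each edge. It satisfies \textbf{ND}, since $\Delta_N(v)=0$ whenever $v$ has a null player.
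\end{counterexample}

The uniqueness proof replaces $u_T$ by $-u_{\tau_eT}$, a step also used by He et al.\ (2025a). In place of the usual induction on the number of dividends, we move the non-null players towards a root.

\begin{proof}[Proof of Theorem \ref{thm1}]
Necessity is Counterexample \ref{ce1}. Let $G$ be connected, let $f$ be a rule satisfying \textbf{ND} and \textbf{F}$_G$, and put $g=f-\varphi$. Then $g$ satisfies \textbf{ND} and \textbf{F}$_G$, and its coordinates sum to zero.

Fix $r\in B$. For $C\subseteq B$, put $\rho(C)=\sum_{i\in C}(1+\operatorname{dist}(r,i))$, and let $V_C$ be the set of diverse games in which all members of $B\setminus C$ are null. We show by induction on $\rho(C)$ that $g=0$ on $V_C$.

{\em Induction basis}: If $C=\emptyset$, this is \textbf{ND}.

{\em Induction hypothesis} (\textbf{IH}): $g=0$ on $V_{C'}$ whenever $\rho(C')<\rho(C)$.

{\em Induction step}: Let $v\in V_C$ and $i\in C\setminus\{r\}$, and let $j$ be a neighbor of $i$ that is closer to $r$. Define
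\[
v'=\sum_{T:\,i\notin T}\Delta_T(v)u_T-\sum_{T:\,i\in T,\ j\notin T}\Delta_T(v)u_{\tau_{ij}T}.
\]
By (\ref{span}), $v-v'\in K_{ij}$. Moreover, $v'\in V_{C'}$ for $C'=(C\setminus\{i\})\cup\{j\}$, and $\rho(C')<\rho(C)$. Hence
\[
g_i(v)-g_j(v)\stackrel{\mathbf F_G}{=}g_i(v')-g_j(v')\stackrel{\mathbf{IH}}{=}0.
\]
For $i\notin C$, \textbf{ND} gives $g_i(v)=0$. So for every $i\ne r$, the number $g_i(v)$ is either zero or equal to $g_j(v)$ for some $j$ closer to $r$. It follows that every coordinate of $g(v)$ is $0$ or $g_r(v)$. The coordinates sum to zero, so $g(v)=0$.
\end{proof}

\section{On Theorem \ref{thm2}}\label{sec2}

In this section $d<n$. The next two counterexamples give the necessity in (a) and (b), and statement (c).

\begin{counterexample}\label{ce2}
Suppose that $G$ is not 2-edge-connected. Then there are $X\subset B$, $i\in X$ and $j\in B\setminus X$ such that no edge other than possibly $ij$ leaves $X$. Put
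\[
\lambda(v)=\Delta_{N\setminus\{i\}}(v)-\Delta_{N\setminus\{j\}}(v),\qquad
\varepsilon(v)=\tfrac12\min\{|\lambda(v)|,|\varphi_i(v)|,|\varphi_j(v)|\},
\]
and let $f(v)=\varphi(v)+\varepsilon(v)\xi_X$. If $i$ or $j$ is null, then $\varphi_i(v)$ or $\varphi_j(v)$ vanishes. If another member is null, or if $v=tu_N$, then $\lambda(v)=0$. So $f$ satisfies \textbf{ND} and \textbf{U}.

Fairness holds on all edges other than $ij$. Adding $w\in K_{ij}$ leaves $\lambda$ unchanged and changes $\varphi_i$ and $\varphi_j$ by the same amount $s$. It therefore changes $\varepsilon$ by at most $|s|/2$, and the changes of $f_i$ and $f_j$ both have the sign of $s$. Thus \textbf{WF}$_G$ holds. But $f\neq\varphi$ at $u_N+u_{N\setminus\{i\}}$.
\end{counterexample}

\begin{counterexample}\label{ce3}
Let $d=n-1$, and let $r$ be a cut vertex. Partition $B\setminus\{r\}$ into nonempty sets $X_1,X_2$ with no edge between them. Choose positive numbers $b_1\ne b_2$ with $|X_1|b_1+|X_2|b_2=1$. Put $\omega_i=b_h/(1+b_h)$ for $i\in X_h$, and $\omega_r=1-\sum_{i\ne r}\omega_i>0$. Define a linear map $f$ by $f_i(u_T)=0$ for $i\notin T$ and, for $i\in T\cap B$,
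\[
m f_i(u_T)=\begin{cases}
\omega_i&\text{if }B\subseteq T,\\
(1+b_h)\omega_i&\text{if }B\setminus T=\{j\}\text{ with }j\in X_h,\\
(1+b_h)\omega_i&\text{if }B\setminus T=\{r\}\text{ and }i\in X_h.
\end{cases}
\]
For each $T\in\D$ these numbers sum to one, so $f$ is a rule. It satisfies \textbf{ND}. Every edge $ij$ lies in some $X_h\cup\{r\}$, so $f_i(w)/\omega_i=f_j(w)/\omega_j$ for each game $w$ in (\ref{span}), and hence for all $w\in K_{ij}$. This gives \textbf{WF}$_G$. But $f(u_N)\ne\varphi(u_N)$.
\end{counterexample}

For the rest of the section, $G$ is 2-edge-connected and $f$ is a rule satisfying \textbf{ND} and \textbf{WF}$_G$. Weak fairness confines the payoffs of two neighbors to an increasing curve. Our aim is to show that all these curves are lines of slope one, which is \textbf{F}$_G$.

\subsection{Curves and blocks}

For $i\in B$, define
\[
y_i=\begin{cases} m\,u_{\{i\}\cup(N\setminus B)}&\text{if }d=1,\\ mn\,u_N-m(n-1)u_{N\setminus\{i\}}&\text{if }d\ge2,\end{cases}
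\]
and put $y(x)=\sum_{i\in B}x_iy_i\in V$ for $x\in\R^B$. Then $\sigma(y(x))=\sum_ix_i$, and $y(x)\in K_{ij}$ whenever $x_i=x_j$.

The \emph{curve} of an edge $ij$ at $v\in V$ is the set
\[
\Gamma_{ij}(v)=\{(f_i(v+w),f_j(v+w)):w\in K_{ij}\}.
\]
It depends on $v$ only modulo $K_{ij}$. In particular, $\Gamma_{ij}(v+y(x))$ depends on $x$ only through $x_i-x_j$. By \textbf{WF}$_G$, the two coordinates of the difference of any two points of a curve have the same sign. So a curve that contains a line of slope one equals that line.

A vector $p\in\R^B$ \emph{fits} the edge $ij$ at $v$ if $(p_i,p_j)\in\Gamma_{ij}(v)$. It is \emph{admissible} at $v$ if it fits every edge at $v$.

\begin{lemma}\label{glue}
If the edges that $p$ fits at $v$ form a connected spanning subgraph of $G$, then $p$ is admissible at $v$. Two vectors that are admissible at $v$ and agree in one coordinate are equal.
\end{lemma}

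\begin{proof}
Choose $t$ such that $q=f(v+y(t\one_B))$ has the same coordinate sum as $p$. The vector $q$ is admissible at $v$. The sign of $p_i-q_i$ is the same at both ends of each edge that $p$ fits, so it is the same for all $i\in B$. The sums agree, and hence $p=q$. The same comparison of signs proves the second assertion.
\end{proof}

We call an edge $ij$ \emph{straight} at $v$ if there is $\kappa\in\R$ such that
\[
\Gamma_{ij}(v+y(x))=\{(a,b)\in\R^2:a-b=\kappa+x_i-x_j\}\quad\text{for all }x\in\R^B.
\]
This property also depends on $v$ only modulo $K_{ij}$.

We need some standard facts on blocks (Diestel 2017, Section 3.1). The edges of $G$ are partitioned into \emph{blocks}, its maximal 2-connected subgraphs. Each block has at least three vertices, because $G$ has no bridge. For a vertex $j$ of a block $\beta$, let $A_\beta(j)$ be the set of vertices reachable from $j$ without using an edge of $\beta$. For fixed $\beta$, these sets partition $B$. Both $A_\beta(j)$ and its complement induce connected subgraphs, and the edges between them are the edges of $\beta$ at $j$.

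Fix $r\in B$. The \emph{top} $r_\beta$ of $\beta$ is its vertex closest to $r$, and the \emph{depth} of $\beta$ is $\operatorname{dist}(r,r_\beta)$. Each $j\ne r$ is a non-top vertex of exactly one block $\beta$. The subgraph induced by $A_\beta(j)$ is then a single vertex or a union of blocks deeper than $\beta$. If $G$ is 2-connected, there is only one block and $A_\beta(j)=\{j\}$.

\subsection{The curves at the null game}

\begin{lemma}\label{base}
Suppose that $d=1$, or that $G$ is 2-connected, or that $f$ satisfies \textbf{U}. Then every edge is straight at $\mathbf 0$.
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}\label{axis}
(0,a)\in\Gamma_{jk}(y(-a\one_j))\quad\text{for all adjacent }j,k\text{ and all }a\in\R.
\end{equation}
Indeed, let $jk$ be an edge and let $x$ vanish outside $\{j,k\}$. Every other edge has an end at which $x$ vanishes, so $x$ fits it at $y(x)$ by (\ref{axis}). Since $jk$ is not a bridge, Lemma \ref{glue} gives $(x_j,x_k)\in\Gamma_{jk}(y(x))$. As $x_j$ and $x_k$ are arbitrary, $jk$ is straight at $\mathbf 0$, with $\kappa=0$.

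{\bf Case 1}. $d=1$. All members other than $k$ are null in $y(a\one_k)$. Hence $f(y(a\one_k))=a\one_k$, which gives (\ref{axis}).

{\bf Case 2}. $d\ge2$. Fix $a,t\in\R$ and put $q=f(tu_N)$. Both $q$ and the zero vector are admissible at $\mathbf 0$. For $X\subseteq B$, let $q^X$ be $q$ with its coordinates in $X$ replaced by zeros. At $y(-a\one_X)$, the vector $q^X$ fits every edge that $X$ does not separate.

Call $j$ \emph{good} in a block $\beta$ if $q^X$ is admissible at $y(-a\one_X)$ for $X=A_\beta(j)$. By Lemma \ref{glue}, this holds if and only if
\begin{equation}\label{good}
(0,q_l)\in\Gamma_{jl}(y(-a\one_j))
\end{equation}
for one, or equivalently for every, edge $jl$ of $\beta$.

Suppose that $j$ is good in $\beta$ and that $jk$ is an edge of $\beta$. Put $X=A_\beta(j)\cup A_\beta(k)$. At $y(-a\one_X)$, the vector $q^X$ fits all edges except possibly the edges $kl$ of $\beta$ with $l\ne j$. Deleting these edges leaves $G$ connected, so $q^X$ fits them as well. There is at least one of them, and hence $k$ is good in $\beta$. Thus, if one vertex of $\beta$ is good, all are. We then call $\beta$ good.

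For $j\in B$, consider the game
\[
z_j=m(n-1)a\,u_{N\setminus\{j\}}=y(-a\one_j)+mna\,u_N.
\]
It has the same curves as $y(-a\one_j)$. Also, $\sigma(z_j)=(n-1)a$, and $f_j(z_j)=0$ by \textbf{ND}.

{\bf Case 2.1}. $f$ satisfies \textbf{U}. Then every curve at $\mathbf 0$ is the diagonal, so $f(z_j)$ is constant on each component of $G-j$. Take $t=mna$, so that $q=a\one_B$. We show that every block $\beta$ is good, by downward induction on its depth.

Let $j$ be a non-top vertex of $\beta$. All other blocks containing $j$ are deeper, hence good. By (\ref{good}) and $f_j(z_j)=0$, the neighbors of $j$ in these blocks receive $a$ in $z_j$. So $f(z_j)$ equals $a$ on every component of $G-j$ other than $B\setminus A_\beta(j)$. Since $\sigma(z_j)=(n-1)a$, it equals $a$ on that component too. Therefore (\ref{good}) holds for the edges of $\beta$ at $j$, and $\beta$ is good. This proves (\ref{axis}).

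{\bf Case 2.2}. $G$ is 2-connected. We derive \textbf{U}. Given $t$ and $j$, choose $a$ with $(n-1)a=\sum_{i\ne j}q_i$. Both $f(z_j)$ and $q$ fit all edges of the connected graph $G-j$ at $z_j$, and they have the same sum over $B\setminus\{j\}$. Comparing signs gives $f(z_j)=q^{\{j\}}$. Hence $j$ is good, and so is every $k\in B$.

Now $q^{\{k\}}$ and $f(z_k)$ are both admissible at $z_k$ and vanish at $k$. By Lemma \ref{glue} they are equal. Thus $\sum_{i\ne k}q_i=(n-1)a$, which gives $q_k=q_j$. So \textbf{U} holds, and Case 2.1 applies.
\end{proof}

\subsection{The proof of the uniqueness in Theorem \ref{thm2}}

We now carry straightness from $\mathbf 0$ to all games. A set of edges \emph{connects} a vertex set $X$ if its edges inside $X$ form a connected graph on $X$.

\begin{lemma}\label{shift}
Let $jk$ be an edge of a block $\beta$, and let $z\in V$. Suppose that the edges straight at $z$ connect $A_\beta(j)$, connect $A_\beta(k)$, and include an edge $ji$ of $\beta$. Then
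\begin{equation}\label{eqshift}
\Gamma_{jk}\big(z+y(x+\delta\one_j)\big)=\Gamma_{jk}(z+y(x))+(\delta,0)\quad\text{for all }x\in\R^B,\ \delta\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be admissible at $z+y(x')$, let $l\in\{j,k\}$, and put $A=A_\beta(l)$. For $s,s'\in\R$, consider the move
\[
(p,x')\longmapsto(p+s\one_A,\ x'+s'\one_A).
\]
At the new game, the new vector fits all edges with both ends outside $A$ and all straight edges inside $A$. By Lemma \ref{glue}, it is admissible as soon as it fits one edge of $\beta$ at $l$. For $l=j$ and $s=s'$ this always holds, because $ji$ is straight.

Let $(a,b)\in\Gamma_{jk}(z+y(x))$. Start from $p=f(z)$ and $x'=0$. A move with $l=j$ and $s=s'$ achieves $p_j=a$. Next, make a move with $l=k$, choosing $s$ and $s'$ so that afterwards $p_k=b$ and $x'_j-x'_k=x_j-x_k$. The new vector fits $jk$, so it is admissible. A last move with $l=j$ and $s=s'=\delta$ shows that $(a+\delta,b)$ belongs to the left side of (\ref{eqshift}). The reverse inclusion follows by starting from $x+\delta\one_j$ and using $-\delta$.
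\end{proof}

\begin{lemma}\label{step}
If every edge is straight at $v$, then every edge is straight at $v+cu_T$ for all $c\in\R$ and $T\in\D$.
\end{lemma}

\begin{proof}
Call an edge \emph{$T$-straight} if it is straight at $v+cu_T$ for all $c$. By (\ref{span}):
\begin{enumerate}
\item[(i)] an edge that $T$ does not separate is $T$-straight;
\item[(ii)] an edge $e$ is $T$-straight if and only if it is $\tau_eT$-straight.
\end{enumerate}
In each block $\beta$, choose two distinct neighbors $r_\beta^+$ and $r_\beta^-$ of the top. Let $H$ be the largest depth, and for $0\le h\le H$ put
\[
\pi_h(T)=|\{\beta\text{ of depth }h:r_\beta^+\in T\}|-|\{\beta\text{ of depth }h:r_\beta^-\in T\}|.
\]
Transposing two vertices of a block of depth $h$ does not change $\pi_l$ for $l>h$. The top of such a block does not enter $\pi_h$.

Suppose that the lemma fails. Among the coalitions $T\in\D$ for which some edge is not $T$-straight, choose $T_0$ with $(\pi_H,\dots,\pi_0)$ lexicographically smallest. We prove the following claim by downward induction on $h$.

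{\em Claim}: If $T\in\D$ and $\pi_l(T)=\pi_l(T_0)$ for all $l\ge h$, then the $T$-straight edges connect every block of depth $h$.

Let $\beta$ have depth $h$. Since $\beta-r_\beta$ is connected, it is enough to show that one edge of $\beta$ at $r_\beta$ and all edges of $\beta-r_\beta$ are $T$-straight.

{\em An edge at the top.} Let $e=r_\beta r_\beta^-$ if $r_\beta\in T$, and $e=r_\beta r_\beta^+$ otherwise. If $T$ does not separate $e$, use (i). Otherwise $\pi_h(\tau_eT)=\pi_h(T_0)-1$ and $\pi_l(\tau_eT)=\pi_l(T_0)$ for $l>h$. By the choice of $T_0$, the edge $e$ is $\tau_eT$-straight, and (ii) applies.

{\em The other edges.} Let $jk$ be an edge of $\beta-r_\beta$. By (i), we may assume that $T$ separates it. Put $T'=\tau_{jk}T$, $z=v+cu_T$ and $z'=v-cu_{T'}$. Then $z-z'\in K_{jk}$, so (\ref{eqshift}) is the same statement for $z$ and for $z'$.

The claim for depths larger than $h$ applies to both $T$ and $T'$. Hence, at both $z$ and $z'$, the straight edges connect $A_\beta(j)$ and connect $A_\beta(k)$. Let $i\ne k$ be a neighbor of $j$ in $\beta$. One of $T,T'$ does not separate $ji$, so by (i) this edge is straight at $z$ or at $z'$. Lemma \ref{shift} now gives (\ref{eqshift}). Exchanging the roles of $j$ and $k$ gives the corresponding identity for the second coordinate. Together they yield
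\[
\Gamma_{jk}(z+y(x))=\Gamma_{jk}(z)+(x_j,x_k)\quad\text{for all }x\in\R^B.
\]
For $x_j=x_k$ the left side is $\Gamma_{jk}(z)$. So this curve contains, and hence is, a line of slope one. Thus $jk$ is straight at $z$, and the claim is proved.

By the claim, the edges straight at $z=v+cu_{T_0}$ connect $B$. For every $x$, the vector $f(z)+x$ fits them at $z+y(x)$, so it is admissible there by Lemma \ref{glue}. Replacing $x$ by $x+t\one_B$ for all $t\in\R$ shows that every edge $jk$ is straight at $z$, with $\kappa=f_j(z)-f_k(z)$. As $c$ is arbitrary, this contradicts the choice of $T_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Counterexamples \ref{ce2} and \ref{ce3}, only the sufficiency in (a) and (b) remains. In both cases Lemma \ref{base} shows that every edge is straight at $\mathbf 0$. Adding one dividend at a time, Lemma \ref{step} shows that every edge is straight at every $v\in V$. So $f$ satisfies \textbf{F}$_G$, and $f=\varphi$ by Theorem \ref{thm1}.
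\end{proof}

\section{On Theorem \ref{thm3}}\label{sec3}

A small matching cut always leaves room for a nonlinear rule.

\begin{counterexample}\label{ce4}
Let $\{X,B\setminus X\}$ be a matching cut with edges $e_1,\dots,e_s$, where $s\le n-d$. Let $\mathcal T$ consist of the coalitions obtained from $N$ by deleting exactly one end of each $e_l$. They are all diverse. Put
\[
\lambda(v)=\sum_{T\in\mathcal T}(-1)^{|T\cap X|}\Delta_T(v),\qquad f(v)=\varphi(v)+|\lambda(v)|\,\xi_X.
\]
By (\ref{span}), the nonzero functional $\lambda$ vanishes on every $K_{e_l}$. The vector $\xi_X$ is constant on all other edges. So $f$ is a nonlinear rule that satisfies \textbf{PH} and \textbf{F}$_G$.
\end{counterexample}

For the converse, we read fairness as a system of difference equations on a lattice. Treating such systems through polynomial ideals is classical (Lefranc 1958).

\begin{proof}[Proof of Theorem \ref{thm3}]
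Necessity is Counterexample \ref{ce4}. Suppose that $G$ has no matching cut of size at most $n-d$. In particular, $G$ is connected. Let $f$ be a rule satisfying \textbf{PH} and \textbf{F}$_G$, and let $v,v'\in V$. By \textbf{PH}, it suffices to show that $f(v+v')=f(v)+f(v')$.

Let $L$ be the additive subgroup of $\R$ generated by the dividends of $v$ and $v'$. Let $\Lambda$ be the group of diverse games with all dividends in $L$. It is finitely generated and torsion-free, so $\Lambda\cong\mathbb Z^s$ for some $s$. Its complex group ring is a Laurent polynomial ring with monomials $Z^w$, $w\in\Lambda$. This ring acts on functions $F:\Lambda\to\mathbb C$ by $(Z^wF)(z)=F(z+w)$.

For an edge $e$, let $I_e$ be the ideal generated by all $Z^w-1$ with $w\in\Lambda\cap K_e$. Put
\[
J=\sum_{S}\ \prod_{e\in S}I_e,
\]
where $S$ runs over the spanning trees of $G$. By \textbf{F}$_G$, the ideal $I_{ij}$ annihilates $f_i-f_j$ for each edge $ij$. Any payoff difference is a sum of such differences along a path in $S$. Hence $J$ annihilates $f_i-f_j$ for all $i,j\in B$.

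The zeros of $J$ are homomorphisms $\chi:\Lambda\to\mathbb C\setminus\{0\}$. We show that no nontrivial $\chi$ is a zero. Let $E_\chi$ be the set of edges $e$ such that $\chi=1$ on $\Lambda\cap K_e$. Choose $a\in L$ and $T\in\D$ with $\chi(au_T)\ne1$. By (\ref{span}), every coalition $T$ with this property separates all edges of $E_\chi$.

Suppose that $E_\chi$ contains two distinct edges $ij$ and $jk$, and put $T'=\tau_{jk}T$. Then $\chi(au_{T'})=\chi(au_T)^{-1}\ne1$, but $T'$ does not separate $ij$. This is a contradiction, so $E_\chi$ is a matching. The diverse coalition $T$ misses one end of each of its edges, so $|E_\chi|\le n-d$. By our hypothesis, deleting $E_\chi$ leaves $G$ connected. Some spanning tree $S$ therefore avoids $E_\chi$. Then $\chi$ is not a zero of $\prod_{e\in S}I_e$, and hence not a zero of $J$.

Let $w_1,\dots,w_s$ be a basis of $\Lambda$. Each $Z^{w_l}-1$ vanishes at every zero of $J$. By Hilbert's Nullstellensatz, there is $p$ with $(Z^{w_l}-1)^p\in J$ for all $l$. So the $p$-th differences of $F=f_i-f_j$ vanish in every coordinate direction of $\Lambda\cong\mathbb Z^s$, and $F$ is a polynomial there. By \textbf{PH}, $F(2z)=2F(z)$. This polynomial is therefore homogeneous of degree one, and $F(v+v')=F(v)+F(v')$.

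Thus all payoff differences are additive. So is the sum $\sigma$ of the payoffs, and hence so is $f$.
\end{proof}

\section{On the Shapley and Owen values}

For $m=1$ and $d_1=1$, the axioms \textbf{FD} and \textbf{INDC} are vacuous and \textbf{ND} is the usual null player property (\textbf{N}). The three theorems then take the following form.

\begin{corollary}\label{cor1}
Let $G$ be a graph on $N$, where $n=|N|\ge3$.
\begin{enumerate}
\item[(a)] \textbf{E}, \textbf{N} and \textbf{F}$_G$ characterize the Shapley value if and only if $G$ is connected.
\item[(b)] \textbf{E}, \textbf{N} and \textbf{WF}$_G$ characterize the Shapley value if and only if $G$ is 2-edge-connected.
\item[(c)] \textbf{E}, \textbf{PH} and \textbf{F}$_G$ imply linearity if and only if $G$ has no matching cut.
\end{enumerate}
The least numbers of compared pairs that suffice are $n-1$, $n$ and $\lceil3(n-1)/2\rceil$, respectively. Given $G$, deciding whether the implication in (c) holds is coNP-complete.
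\end{corollary}

\begin{proof}
Every matching has at most $n-1$ edges, so (a)--(c) are special cases of the theorems. The first two minima are attained by a tree and a cycle. Farley and Proskurowski (1984) prove that a graph with no matching cut has at least $\lceil3(n-1)/2\rceil$ edges. To attain this bound, start from a triangle or from two triangles with a common edge, and attach further triangles at one vertex. Chv\'atal (1984) proves that deciding whether a graph has a matching cut is NP-complete.
\end{proof}

Finally, the proofs also apply to the Owen value, which Casajus (2010) and Hu (2021) study with axioms of the fairness type for all pairs. We drop the quotas and add a graph $G_0$ on $M=\{1,\dots,m\}$. The quotient of a game $w$ is the game $R\mapsto w(\bigcup_{k\in R}B_k)$ on $M$. A value is \emph{fair along} $G_0$ if, for each edge $kl$ of $G_0$, adding a game in whose quotient $k$ and $l$ are symmetric changes the total payoffs of $B_k$ and $B_l$ equally. It is \emph{weakly fair along} $G_0$ if these two changes have the same sign.

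\begin{corollary}
If $G_0,G_1,\dots,G_m$ are connected, then the Owen value is the unique value that satisfies \textbf{E}, \textbf{N} and fairness along $G_0$ and $G$. If they are all 2-edge-connected, the same holds with weak fairness in place of fairness.
\end{corollary}

\begin{proof}
{\em Existence}: The Owen value satisfies \textbf{E} and \textbf{N}. It is linear and symmetric both within and between communities, so it is fair along $G_0$ and $G$.

{\em Uniqueness}: Between two games with the same quotient, all community totals change with the same sign. By \textbf{E}, they do not change at all. The totals thus define an efficient value for games on $M$ that is (weakly) fair along $G_0$. This value satisfies \textbf{N}: the game $\sum_Rc_Ru_R$ is the quotient of $\sum_Rc_Ru_{\bigcup_{k\in R}B_k}$, and all members of $B_k$ are null in the latter if $k$ is null in the former. By Theorem \ref{thm1} or Theorem \ref{thm2}(b), it is the Shapley value. So every community receives its Owen total.

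Now fix a community $B$ with at least two members. Let $\D$ consist of all nonempty coalitions, so that $V$ consists of all games. Let $\varphi$ be the Owen value on $B$, let $\sigma=\sum_{i\in B}\varphi_i$, and take $y_i=u_{\{i\}}$. Then (\ref{span}) holds, $\sigma(y(x))=\sum_ix_i$, and $y(x)\in K_{ij}$ whenever $x_i=x_j$. The proof of Theorem \ref{thm1}, Lemmas \ref{glue}, \ref{shift} and \ref{step}, and Lemma \ref{base} in Case 1 therefore apply word for word. They give $f=\varphi$ on $B$.
\end{proof}

\section*{References}
\begin{description}\itemsep0pt
\item B\'eal S, Diss M, Tido Takeng R (2025a) New axiomatizations of the Diversity Owen and Shapley values. Int J Game Theory 54, 12
\item B\'eal S, Deschamps M, Diss M, Tido Takeng R (2025b) Cooperative games with diversity constraints. J Math Econ 116:103077
\item van den Brink R (2001) An axiomatization of the Shapley value using a fairness property. Int J Game Theory 30:309--319
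\item Casajus A (2010) Another characterization of the Owen value without the additivity axiom. Theory Decis 69:523--536
\item Casajus A (2011) Differential marginality, van den Brink fairness, and the Shapley value. Theory Decis 71:163--174
\item Casajus A, Yokote K (2017) Weak differential marginality and the Shapley value. J Econ Theory 167:274--284
\item Chv\'atal V (1984) Recognizing decomposable graphs. J Graph Theory 8:51--53
\item Diestel R (2017) Graph Theory, 5th edn. Springer
\item Farley AM, Proskurowski A (1984) Extremal graphs with no disconnecting matching. Congr Numer 41:153--165
\item He S, Shan E, Sun Y (2025a) A note on the Diversity Owen value. arXiv:2505.24171
\item He S, Shan E, Zhou H (2025b) Highly mutually dependent unions and new axiomatizations of the Owen value. arXiv:2504.14230
\item Hu XF (2021) New axiomatizations of the Owen value. Math Methods Oper Res 93:585--603
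\item Lefranc M (1958) Analyse spectrale sur $Z_n$. C R Acad Sci Paris 246:1951--1953
\item Myerson RB (1977) Graphs and cooperation in games. Math Oper Res 2:225--229
\item Owen G (1977) Values of games with a priori unions. In: Henn R, Moeschlin O (eds) Mathematical Economics and Game Theory. Springer, pp 76--88
\item Shapley LS (1953) A value for $n$-person games. In: Kuhn HW, Tucker AW (eds) Contributions to the Theory of Games II. Princeton University Press, pp 307--317
\end{description}

\end{document}
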